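\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Endpoint limits of multivariate expectiles]{A short proof of the endpoint limits of multivariate expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the matrix expectiles of a square integrable random vector, for a matrix with nonnegative coefficients and a positive diagonal. Maume-Deschamps, Rulli\`ere and Said showed that they tend to the vectors of marginal endpoints as the level tends to $1$ or to $0$. We prove this by comparing the minimal score with the score of one fixed point. The proof uses no optimality system, no convexity and no subsequence. It applies to every minimizer, including for distributions with atoms.
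\end{abstract}

\maketitle

\section*{Introduction}

The expectiles of Newey and Powell (1987) \cite{NP} minimize an asymmetric quadratic score. In risk management they are used at high levels, where their behavior was studied by Bellini et al.\ (2014) \cite{BKMR} and by Bellini and Di Bernardino (2017) \cite{BD}. Maume-Deschamps, Rulli\`ere and Said (2017) \cite{MRS} extended them to square integrable random vectors, using a matrix to couple the coordinates.

We are concerned with the limit theorem which closes that paper \cite[Proposition 5.1]{MRS}. For a matrix with nonnegative coefficients and a positive diagonal, each coordinate of the expectile tends to the right endpoint of the corresponding marginal as the level tends to $1$, and to the left endpoint as the level tends to $0$. This result is the starting point for the study of extreme multivariate expectiles in Maume-Deschamps et al.\ (2018) \cite{MRS2} and in Di Bernardino et al.\ (2023) \cite{DLP}.

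The only earlier proof we know is the one in \cite{MRS}, written out for the matrix whose coefficients all equal $1$. It extracts a convergent subsequence and splits the coordinates according to whether they reach their endpoint. It then passes to the limit three times in the system of first order conditions: to show that some coordinate reaches its endpoint, to control the growth of all such coordinates, and to rule out the others. The growth estimate is needed because, in this system, the coordinates contribute terms of both signs which may cancel.

We work with the score itself, where all terms are nonnegative and each coordinate can therefore be treated alone. If one coordinate stays away from its right endpoint, the score stays away from zero as the level tends to $1$, whatever the other coordinates do. A fixed point with large coordinates eventually does better, and this gives the limit. The comparison is the classical one from the penalty method in optimization, see Courant (1943) \cite{Courant} and Fiacco and McCormick (1968) \cite{FM}. Our contribution is to observe that it replaces the whole analysis of the optimality system. No result from the works cited is assumed in the proof.

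Section 1 recalls the definition of matrix expectiles. Section 2 proves the two elementary properties that we need. Section 3 contains the limit theorem and its proof, followed by two examples of what can happen in the presence of atoms.

\section{Matrix expectiles}

Throughout, $\X=(X_1,\ldots,X_d)^T$ is a random vector and $\Sigma=(\pi_{ij})_{1\le i,j\le d}$ is a real matrix such that
\begin{equation}\label{H}
\E[X_i^2]<+\infty,\qquad \pi_{ii}>0,\qquad \pi_{ij}\ge 0\qquad\text{for all } i,j.
\end{equation}
In \cite{MRS}, the matrix is also symmetric and positive semi-definite, with $\pi_{ii}\ge\pi_{ij}$. We do not need these further conditions. We write
\[
x_I^k=\operatorname{ess\,inf}X_k\in[-\infty,+\infty),\qquad
x_F^k=\operatorname{ess\,sup}X_k\in(-\infty,+\infty],
\]
and $\X_{\mathbf I}=(x_I^1,\ldots,x_I^d)^T$, $\X_{\mathbf F}=(x_F^1,\ldots,x_F^d)^T$.

For $\z\in[0,+\infty)^d$, let $Q(\z)=\z^T\Sigma\z$. By \eqref{H}, the function $Q$ is strictly increasing in each coordinate, and
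\begin{equation}\label{diag}
Q(\z)\ge\pi_{kk}z_k^2\qquad\text{for all }k.
\end{equation}
Taking positive parts coordinatewise, we set, for $\x\in\R^d$,
\[
U(\x)=\E\big[Q((\X-\x)_+)\big],\qquad L(\x)=\E\big[Q((\x-\X)_+)\big].
\]
These functions are finite by \eqref{H}, and continuous by dominated convergence.

\begin{definition}[Matrix expectiles, {\cite[Definition 2.1]{MRS}}]
A $\Sigma$-expectile of $\X$ of level $\alpha\in(0,1)$ is any minimizer on $\R^d$ of the score
\[
S_\alpha(\x)=\alpha U(\x)+(1-\alpha)L(\x).
\]
\end{definition}

A minimizer exists, because $S_\alpha$ is continuous and tends to $+\infty$ as $\|\x\|\to+\infty$. Indeed, \eqref{diag} gives $S_\alpha(\x)\ge\min(\alpha,1-\alpha)\,\pi_{kk}\,\E[(X_k-x_k)^2]$ for every $k$. For each $\alpha$, we denote by $\e_\alpha(\X)$ an arbitrary minimizer and by $\e^k_\alpha(\X)$ its $k$th coordinate.

\section{Coherence properties}

The next two statements are Propositions 3.2 and 3.4 of \cite{MRS}. For the second one, we give a shortened form of the original argument.

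\begin{proposition}[Symmetry]\label{sym}
Under \eqref{H}, a vector $\x$ is a $\Sigma$-expectile of $\X$ of level $\alpha\in(0,1)$ if and only if $-\x$ is a $\Sigma$-expectile of $-\X$ of level $1-\alpha$.
\end{proposition}

\begin{proof}
Replacing $(\X,\x,\alpha)$ by $(-\X,-\x,1-\alpha)$ exchanges the two terms of the score.
\end{proof}

\begin{proposition}[Support stability]\label{supp}
Under \eqref{H}, we have $x_I^k\le\e^k_\alpha(\X)\le x_F^k$ for all $k$ and all $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
If $x_k>x_F^k$, lower $x_k$ to $x_F^k$. Almost surely, this leaves $(\X-\x)_+$ unchanged and strictly decreases the $k$th coordinate of $(\x-\X)_+$. So $U$ is unchanged, $L$ strictly decreases, and $\x$ was not a minimizer. The lower bound follows from Proposition~\ref{sym}.
\end{proof}

\section{Asymptotic behavior}

\subsection{The endpoint limits}

The second half of the theorem concerns the level associated with a point $\x$. For $k\in\{1,\ldots,d\}$, let
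\[
A_k(\x)=\sum_{i=1}^d\pi_{ki}\,\E\big[(X_i-x_i)_+\ind_{\{X_k>x_k\}}\big],\qquad
B_k(\x)=\sum_{i=1}^d\pi_{ki}\,\E\big[(x_i-X_i)_+\ind_{\{X_k<x_k\}}\big],
\]
and, whenever the denominator is positive,
\[
\alpha_k(\x)=\frac{B_k(\x)}{A_k(\x)+B_k(\x)}.
\]
This ratio is denoted by $\alpha(x_1,\ldots,x_d)$ in \cite{MRS}. The following statement contains the whole of \cite[Proposition 5.1]{MRS}, where (ii) is stated under the additional assumption of infinite supports.

\begin{proposition}[Asymptotic expectiles]\label{main}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] For any choice of the minimizers, we have, coordinatewise in $[-\infty,+\infty]$,
\[
\lim_{\alpha\to1}\e_\alpha(\X)=\X_{\mathbf F}
\qquad\text{and}\qquad
\lim_{\alpha\to0}\e_\alpha(\X)=\X_{\mathbf I}.
\]
\item[(ii)] For every $k$, the coordinates $x_i$ with $i\ne k$ being fixed,
\[
\lim_{x_k\to+\infty}\alpha_k(\x)=1
\qquad\text{and}\qquad
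\lim_{x_k\to-\infty}\alpha_k(\x)=0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $k$ and a real number $t<x_F^k$, so that $c=\pi_{kk}\,\E[(X_k-t)_+^2]$ is positive. By \eqref{diag},
\[
S_\alpha(\x)\ge\alpha U(\x)\ge\alpha c\qquad\text{whenever }x_k\le t.
\]
By dominated convergence, $U(n,\ldots,n)\to0$ as $n\to+\infty$, so we can fix $\y\in\R^d$ with $U(\y)<c$. For all $\alpha$ close enough to $1$,
\[
S_\alpha(\y)=\alpha U(\y)+(1-\alpha)L(\y)<\alpha c.
\]
At these levels no minimizer has $x_k\le t$, and Proposition~\ref{supp} gives
\[
t<\e^k_\alpha(\X)\le x_F^k.
\]
Since $t<x_F^k$ is arbitrary, this proves the first limit, whether $x_F^k$ is finite or not. The second one follows from Proposition~\ref{sym}.

(ii) As $x_k\to+\infty$, the finite nonnegative quantity $A_k(\x)$ is nonincreasing, while
\[
B_k(\x)\ge\pi_{kk}\,\E[(x_k-X_k)_+]\ge\pi_{kk}\,(x_k-\E[X_k])\longrightarrow+\infty.
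\]
Hence $\alpha_k(\x)$ is defined for large $x_k$ and tends to $1$. Replacing $(\X,\x)$ by $(-\X,-\x)$ exchanges $A_k$ and $B_k$, which gives the other limit.
\end{proof}

\subsection{Remarks and examples}

One may also read (ii) along the expectiles, with all the coordinates moving together. This version holds too. Comparison with the origin gives
\[
(1-\alpha)\,\pi_{kk}\,\E\big[(\e^k_\alpha(\X)-X_k)_+^2\big]
\le S_\alpha(\e_\alpha(\X))\le U(\mathbf 0)+L(\mathbf 0).
\]
So $\e^k_{\alpha}(\X)\to+\infty$ along a sequence of levels forces these levels to tend to $1$. By symmetry, $\e^k_{\alpha}(\X)\to-\infty$ forces them to tend to $0$.

Part (i) also holds for the $L^p$-expectiles of \cite{MRS}, defined by $Q(\z)=\|\z\|_p^2$, when $1\le p<+\infty$ and $\X$ is square integrable. This function is continuous and strictly increasing in each coordinate on $[0,+\infty)^d$, and it satisfies $z_k^2\le Q(\z)\le d\,\|\z\|_2^2$. The same proof therefore applies with $1$ in place of $\pi_{kk}$.

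Finally, the proof in \cite{MRS} treats the expectile as the unique solution of the optimality system
\begin{equation}\label{foc}
\alpha A_k(\x)=(1-\alpha)B_k(\x),\qquad k=1,\ldots,d.
\end{equation}
This description can fail for distributions with atoms, which Proposition~\ref{main} covers. In both examples below, $d=2$ and $\pi_{ij}=1$ for all $i,j$.

\begin{example}[Several minimizers]
Let $\X$ be uniform on $\{(0,0),(1,1)\}$. By Proposition~\ref{supp}, the expectiles lie in $[0,1]^2$, where
\[
2S_\alpha(\x)=\alpha(2-x_1-x_2)^2+(1-\alpha)(x_1+x_2)^2.
\]
They form the whole segment $\{\x\in[0,1]^2: x_1+x_2=2\alpha\}$.
\end{example}

\begin{example}[Failure of the optimality system]
Let $\X$ be uniform on the three points $(0,0)$, $(1,-1)$ and $(1,1)$. By Propositions~\ref{supp} and~\ref{main}, for $\alpha$ close to $1$ every expectile $\x$ lies in $(0,1]^2$, where
\[
3S_\alpha(\x)=\alpha\big[(1-x_1)^2+(2-x_1-x_2)^2\big]+(1-\alpha)\big[(x_1+x_2)^2+(1+x_2)^2\big].
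\]
If $x_1<1$, moving to $(x_1+h,x_2-h)$ with a small $h>0$ lowers the score. Hence $x_1=1$. Then $A_1(\x)=0$ and $B_1(\x)=(1+x_2)/3>0$, so no expectile satisfies \eqref{foc} at these levels.
\end{example}

\section*{Conclusion}

Under \eqref{H}, the endpoint limits follow from two comparisons of scores. A coordinate above its right endpoint can always be lowered with profit. A point with a coordinate below a fixed $t<x_F^k$ is beaten by one fixed competitor at all high levels. Neither comparison requires any information on the dependence between the risks. The speed of convergence is a finer question, for which we refer to \cite{MRS2} in the case of regularly varying distributions.

\end{document}
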